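\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Pathwise Convergence Proof for Hessian-Free\\
Multi-Objective Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning tasks balance several objectives subject to a nonconvex training
problem. For such tasks, Jiang and Huang recently introduced the single-loop
method MOMEHA and its stochastic momentum variant MB-MOMEHA, and proved
convergence rates by two separate, lengthy arguments. We prove both of their
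theorems by one short argument, with the same assumptions, batch sizes, output
rules and rates, under an explicit condition that admits their step sizes.
We write a heavy-ball step with momentum $\beta$ as a gradient step followed by
two averaging steps with weight $\sqrt\beta$. A single scalar recursion then
bounds the tracking error, the outer momentum and the stationarity residual
along every sample path. It gives one descent inequality, and summing that
inequality twice gives all the rates.
\end{abstract}

\section{Introduction}

Multi-objective optimization studies trade-offs between criteria that cannot all
be minimized at once. In meta-learning and neural architecture search, the
criteria are evaluated on a model that is itself obtained by training. This
leads to the multi-objective bilevel problem
\begin{equation}\label{eq:problem}
\min_{x,y}\ [f_i(x,y)]_{i=1}^m
\qquad\text{s.t.}\qquad y\in\arg\min_\theta g(x,\theta).
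\end{equation}

\citet{JH} treat \eqref{eq:problem} for nonconvex $g(x,\cdot)$. They relax the
constraint to $\nabla_yg=0$, penalize a Moreau gap, and track the proximal point
with one gradient step per iteration. Their main results are two convergence
theorems, one for the deterministic method MOMEHA and one for the stochastic
momentum method MB-MOMEHA. With a fixed penalty, the gap is $\mathcal O(1)$ and
the Pareto stationarity residual is $\mathcal O(T^{-1/2})$ after $T$ iterations.
With a growing penalty and bounded penalty values, both are
$\mathcal O(T^{-1/3})$.

We give a simpler proof of these two theorems. The original proof is the only
other one we know, and Table~\ref{tab:compare} compares the two. The
contributions are the following.
\begin{itemize}
\item[1)] We express the inner momentum update through convex combinations, so
that it inherits the contraction of gradient descent. One scalar sequence $e_t$
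then controls every error term.
\item[2)] We prove one descent inequality for all $\beta\in[0,1)$ and for
arbitrary gradient errors. Probability is used only at the end, through the
mean-square error of a mini-batch.
\item[3)] We obtain the fixed-penalty and growing-penalty rates from the same
double summation. It covers every schedule $c_t=c_0(1+t)^p$ with $0\le p<1$.
\end{itemize}
No lemma of \citet{JH} is used. Beyond elementary calculus and convexity, we
quote only the textbook cocoercivity inequality.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{JH} & This paper\\
\midrule
Potential function & one for each algorithm & one for both\\
Momentum & four coupled moment recursions & scalar recursion, kinetic energy\\
Sampling error & conditional biases and variances & one mean-square bound\\
Softmax weights & second-order expansion & Lipschitz continuity\\
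Growing penalty & induction on potential decay & a second summation\\
Stochastic step bound & contains an unspecified constant & explicit\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\section{Related Works}
This section lists the sources of the methods and of the ideas in the proof.

\subsection{Multi-Objective and Bilevel Optimization}
The Moreau envelope reformulation of bilevel problems is due to \citet{Gao}, and
\citet{Liu} built the single-loop method MEHA on it. \citet{JH} combine MEHA
with the smooth Tchebycheff scalarization of \citet{STCH}, whereas \citet{Zhang}
treat \eqref{eq:problem} with a convex lower level. From \citet{Liu} and
\citet{JH} we keep the idea of adding a squared tracking error to the scaled
penalty. From \citet{JH} we also keep the reduction of the Pareto residual to
the penalty gradient and the handling of the two output rules. Viewing a
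two-timescale method as inexact gradient descent, with large batches in the
stochastic case, follows \citet{LJJ}. Our second summation amounts to weighting
iteration $t$ by $t+1$, a device used for stochastic subgradient methods by
\citet{LSB}.

\subsection{Momentum Methods}
The heavy-ball method is due to \citet{Polyak}. Adding a kinetic energy to the
objective, as we do for the outer variables, is the classical way to analyze it
on nonconvex functions \citep{ZK,Ochs}. Another approach shifts the iterate so
that it moves by plain gradient steps \citep{GFJ}, which exhibits momentum as
one averaging step \citep{SGD}. This is the shift used by \citet{JH}.
\citet{LZW} use it to prove a contraction through a nonnegative $2\times2$
matrix, and \citet{SHW} give tracking bounds for momentum with a drifting
minimizer. Our form with two averaging steps is a variation on that of
\citet{SGD}. Its advantage is that the gradient step starts at the point where
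the gradient is evaluated. It is a discrete counterpart of the known reduction
of overdamped second-order dynamics to an order-preserving first-order system;
see \citet{BM}.

\section{Preliminaries}

\subsection{Problem Setup}
Write $z=(x,y)\in\R^{d_x}\times\R^{d_y}$. In the stochastic setting, $f_i$ and
$g$ are the population objectives. Fix a preference vector $w$ with positive
entries summing to one, a parameter $\mu>0$, and reference values $f_i^\circ$.
The smooth Tchebycheff scalarization and its gradient are
\[
F(z)=\frac1\mu\log\sum_{i=1}^m e^{\mu w_i(f_i(z)-f_i^\circ)},\qquad
\nabla F(z)=\sum_{i=1}^m w_i\tau_i(z)\nabla f_i(z),
\]
where $\tau(z)$ is the softmax of the vector
$(\mu w_i(f_i(z)-f_i^\circ))_{i}$. Let $\underline F$ be a lower bound for $F$.

\subsection{Related Concepts}
The proximal objective, the Moreau envelope and the Moreau gap are
\[
h(\theta;z)=g(x,\theta)+\frac{\|\theta-y\|^2}{2\gamma},\qquad
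v(z)=\min_\theta h(\theta;z),\qquad q=g-v.
\]
We denote the minimizer by $\theta^*(z)$. Since $h(y;z)=g(z)$, we have $q\ge0$.
For $c_t=c_0(1+t)^p$ with $c_0>0$ and $0\le p<1$, put
\[
\mathcal P_t=F-\underline F+c_tq,\qquad I_t=\mathcal P_t/c_t,\qquad
\phi_t=(F-\underline F)/c_t+g.
\]
Thus $I_t=\phi_t-v$ and $0\le q\le I_{t+1}\le I_t$.

\section{The Methods}
We recall the two algorithms of \citet{JH}. Both start from a fixed $z_0$ and
$\theta_0=y_0$, run for $T\ge2$ iterations, and return
$\widehat z_T=z_{R+1}$ for an index $R$ in the window
$\mathcal J=\{\lceil T/2\rceil,\dots,T-1\}$. Note that $|\mathcal J|\ge T/3$,
and that $T/2\le1+t\le T$ for $t\in\mathcal J$.

\subsection{The MOMEHA Algorithm}
Iteration $t$ updates $j_{t+1}=j_t-\alpha_{j,t}d_{j,t}$ for $j=\theta,x,y$, in
this order, where
\begin{equation}\label{eq:directions}
\begin{aligned}
d_{\theta,t}&=\nabla_\theta h(\theta_t;z_t),\\
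d_{x,t}&=\nabla_x\phi_t(x_t,y_t)-\nabla_xh(\theta_{t+1};z_t),\\
d_{y,t}&=\nabla_y\phi_t(x_{t+1},y_t)-\nabla_yh(\theta_{t+1};z_t).
\end{aligned}
\end{equation}
The index $R$ is the first minimizer over $\mathcal J$ of
$\Psi_t=\|d_{\theta,t}\|^2+\|d_{x,t}\|^2+\|d_{y,t}\|^2$.

\subsection{The MB-MOMEHA Algorithm}
Here each direction is computed with $f_i$, $\nabla f_i$ and $\nabla g$ replaced
by averages over fresh mini-batches of deterministic size $B_t$. The replacement
is also made inside $\tau$. Write the resulting direction as
$d_{j,t}+\zeta_{j,t}$. Starting from $m_{j,0}=0$, the update is
\begin{equation}\label{eq:iteration}
m_{j,t+1}=\beta m_{j,t}+(1-\beta)(d_{j,t}+\zeta_{j,t}),\qquad
j_{t+1}=j_t-\alpha_{j,t}m_{j,t+1},\qquad j=\theta,x,y.
\end{equation}
The index $R\in\mathcal J$ is drawn independently of the batches, with
$\Pr(R=t)\propto\alpha_{\theta,t}^2/c_t^2$.

The MOMEHA update is the case $\beta=0$, $\zeta_{j,t}=0$ of
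\eqref{eq:iteration}. We therefore study \eqref{eq:iteration} for a fixed
$\beta\in[0,1)$.

\section{Theoretical Analysis}
The assumptions on the problem are those of \citet{JH}.

\begin{assumption}[Lower Bound and Smoothness]\label{as:smooth}
Each $f_i$ is bounded below and has a bounded Lipschitz gradient. Hence $F$ is
bounded below and $\nabla F$ is Lipschitz, with a constant $L_F$. The gradient
$\nabla g$ is $L_g$-Lipschitz, $g(x,\cdot)$ is $\rho_y$-weakly convex, and
$0<\gamma<1/(2\rho_y)$.
\end{assumption}

\begin{assumption}[Stochastic Oracles]\label{as:oracle}
The single-sample estimates of $f_i$, $\nabla f_i$ and $\nabla g$ are unbiased,
with variance at most $\sigma^2$ at every point. Each mini-batch consists of
i.i.d.\ samples and is independent of the history before its use.
\end{assumption}

Define
\[
\rho=\gamma^{-1}-\rho_y,\qquad L=L_g+\gamma^{-1},\qquad
K=\sqrt2\,(L_F/c_0+L_g)+L,
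\]
so that $0<\rho\le L$. Consider step sizes with
$\alpha_{\theta,t}\ge\underline\alpha_\theta>0$ and
$0<\underline\alpha\le\alpha_{x,t},\alpha_{y,t}\le\overline\alpha$, where the
bounds do not depend on $T$, and set
$\delta=(1-\beta)\rho\,\underline\alpha_\theta$. We call the step sizes
\emph{admissible} if they are constant in $t$ whenever $\beta>0$, and if
\begin{equation}\label{eq:steps}
\eta_t:=\frac{1+\sqrt\beta}{1-\sqrt\beta}\,\alpha_{\theta,t}<\frac2{L+\rho},
\qquad\qquad
\frac1{\overline\alpha}>K+\frac{L^2}{\rho\delta}.
\end{equation}
In that case $0<\delta\le\rho\eta_t<1$.

\subsection{Stationarity Measure}
Following \citet{JH}, a point $z$ with $q(z)\le\varepsilon_c$ is
\emph{$\varepsilon_c$-$\varepsilon_s$ Pareto stationary} if
$\|\sum_i\lambda_i\nabla f_i(z)+n\|\le\varepsilon_s$ for some $\lambda$ in the
simplex and some limiting normal $n$ to $\{q\le\varepsilon_c\}$ at $z$. Their
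theorems bound the two quantities
\[
\widehat\varepsilon_T=q(\widehat z_T),\qquad
\widehat H_T=\Big\|\sum_i\frac{w_i\tau_i(\widehat z_T)}{s}\nabla f_i(\widehat z_T)
+\chi\nabla q(\widehat z_T)\Big\|.
\]
Here $s=\sum_iw_i\tau_i(\widehat z_T)\ge\min_iw_i$, and the multiplier is
$\chi=c_R/s$ if $\widehat\varepsilon_T>0$ and $\chi=0$ otherwise.

The gap $q$ is differentiable by Lemma~\ref{lem:basic} below. Hence
$\ip{\nabla q(\widehat z_T)}{z-\widehat z_T}\le o(\|z-\widehat z_T\|)$ on
$\{q\le\widehat\varepsilon_T\}$, so $\chi\nabla q(\widehat z_T)$ is a normal to
this set, and $\widehat z_T$ is $\widehat\varepsilon_T$-$\widehat H_T$ Pareto
stationary. If $\widehat\varepsilon_T=0$, then $\widehat z_T$ minimizes $q$ and
$\nabla q(\widehat z_T)=0$. In either case,
\begin{equation}\label{eq:residual}
\widehat\varepsilon_T\le I_{R+1}(z_{R+1}),\qquad
\widehat H_T=\frac{c_R}{s}\|\nabla I_R(z_{R+1})\|
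\le\frac{c_0T^p}{\min_iw_i}\|\nabla I_R(z_{R+1})\|.
\end{equation}

\subsection{Convergence Results}

\begin{theorem}[Convergence Rate of MOMEHA]\label{thm:det}
Let Assumption~\ref{as:smooth} hold, let $0\le p<1$, and let the step sizes be
admissible for $\beta=0$. If $p>0$, suppose also that
$\sup_t\mathcal P_t(z_t)<\infty$. Then the output of MOMEHA satisfies
\[
\widehat\varepsilon_T=\mathcal O(T^{-p}),\qquad
\widehat H_T=\mathcal O(T^{-(1-p)/2}).
\]
\end{theorem}

\begin{theorem}[Convergence Rate of MB-MOMEHA]\label{thm:sto}
Let Assumptions~\ref{as:smooth} and~\ref{as:oracle} hold, let $\beta\in[0,1)$,
and let the step sizes be admissible and constant in $t$. Suppose that one of
the following holds, with $b_0>0$ and $\overline{\mathcal P}$ independent
of $T$:
\begin{itemize}
\item[(a)] $p=0$, and $B_t\ge b_0T$ for $0\le t<T$;
\item[(b)] $0<p<1$, $B_t\ge b_0(1+t)^{1+p}$ for $0\le t<T$, and
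$\E\mathcal P_t(z_t)\le\overline{\mathcal P}$ for $1\le t\le T$.
\end{itemize}
Then the output of MB-MOMEHA satisfies
\[
\E\,\widehat\varepsilon_T=\mathcal O(T^{-p}),\qquad
\E\,\widehat H_T=\mathcal O(T^{-(1-p)/2}).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proof}. The next statement,
checked in Appendix~\ref{app:steps}, shows that they apply to the step sizes of
\citet{JH}.

\begin{proposition}[Admissible Step Sizes]\label{prop:steps}
(i) All step sizes allowed in the deterministic theorem of \citet{JH} are
admissible for $\beta=0$.
(ii) For $\beta\in(0,1)$ and $0<\kappa_x\le\kappa_y\le\rho/8$, the step sizes
$\alpha_{\theta,t}=a$, $\alpha_{x,t}=\kappa_xa^2$, $\alpha_{y,t}=\kappa_ya^2$
of their stochastic theorem are admissible whenever
\[
0<a\le a_*(\beta):=\min\Big\{\frac{(1-\beta)\rho}{4L^2},\
\frac1{\sqrt{2\kappa_yK}}\Big\}.
\]
\end{proposition}

\begin{remark}
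The theorems of \citet{JH} are the cases $p=0$ and $p=1/3$. Condition (b)
includes their fixed batch size $B\ge b_0T^{4/3}$. The explicit threshold
$a_*(\beta)$ replaces their $a_{\max}(\beta)$, which contains an unspecified
constant; Remark~\ref{rem:amax} shows that no step size is lost.
\end{remark}

\section{Conclusion}
The convergence theorems for MOMEHA and MB-MOMEHA follow from one pathwise
descent inequality. At the prescribed batch sizes, the sampling errors are small
enough to be treated as arbitrary perturbations, so neither their bias nor their
dependence on the past needs analysis. The proof makes no use of cancellation in
the noise, and it does not give convergence for bounded batch sizes.

\appendix

\section{Standard Facts on the Moreau Envelope}
The function $h(\cdot\,;z)$ is $\rho$-strongly convex. The gradients
\[
\nabla_\theta h=\nabla_yg(x,\theta)+\frac{\theta-y}\gamma,\qquad
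\nabla_zh=\Big(\nabla_xg(x,\theta),\ \frac{y-\theta}\gamma\Big)
\]
are both $L$-Lipschitz in $\theta$ and $L$-Lipschitz in $z$. We use cocoercivity
in the following form \citep[Theorem~2.1.5]{Nesterov}. If $\psi$ is convex and
differentiable, and
$\ip{\nabla\psi(u)-\nabla\psi(u')}{u-u'}\le\ell\|u-u'\|^2$ for all $u,u'$, then
$\|\nabla\psi(u)-\nabla\psi(u')\|^2\le\ell\ip{\nabla\psi(u)-\nabla\psi(u')}{u-u'}$.

\begin{lemma}\label{lem:basic}
(i) The map $\theta^*$ is $(L/\rho)$-Lipschitz.
(ii) $\nabla v(z)=\nabla_zh(\theta^*(z);z)$.
(iii) If $0<\eta\le2/(L+\rho)$, then
$\|\theta-\eta\nabla_\theta h(\theta;z)-\theta^*(z)\|
\le(1-\eta\rho)\|\theta-\theta^*(z)\|$.
\end{lemma}

\begin{proof}
(i) By strong convexity and $\nabla_\theta h(\theta^*(z');z')=0$,
\[
\rho\|\theta^*(z')-\theta^*(z)\|\le\|\nabla_\theta h(\theta^*(z');z)\|
\le L\|z'-z\|.
\]
(ii) The difference $v(z')-v(z)$ lies between the values of
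$h(\theta;z')-h(\theta;z)$ at $\theta=\theta^*(z')$ and at
$\theta=\theta^*(z)$. By (i), both values are
$\ip{\nabla_zh(\theta^*(z);z)}{z'-z}+\mathcal O(\|z'-z\|^2)$.

\noindent(iii) Let $u=\theta-\theta^*(z)$ and
$k=\nabla_\theta h(\theta;z)-\rho u$. Cocoercivity for
$\psi=h(\cdot\,;z)-\frac\rho2\|\cdot\|^2$ gives $\|k\|^2\le(L-\rho)\ip ku$, and
convexity gives $\ip ku\ge0$. The claim follows from
\[
\|(1-\eta\rho)u-\eta k\|^2
\le(1-\eta\rho)^2\|u\|^2-\eta\big(2-\eta(L+\rho)\big)\ip ku.\qedhere
\]
\end{proof}

\section{Theoretical Proof Details}\label{app:proof}
We consider \eqref{eq:iteration} under Assumption~\ref{as:smooth}, with
admissible step sizes. The letter $C$ denotes deterministic constants that do
not depend on $t$, $T$ or the batch sizes. Write
\[
d_t=(d_{x,t},d_{y,t}),\quad m_t=(m_{x,t},m_{y,t}),\quad
\zeta_t=(\zeta_{\theta,t},\zeta_{x,t},\zeta_{y,t}),\quad
\Delta_t=\|z_{t+1}-z_t\|.
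\]
The proof is organized around the scalar sequence
\begin{equation}\label{eq:e}
e_0=\|\theta_0-\theta^*(z_0)\|,\qquad
e_{t+1}=(1-\delta)e_t+\frac{L\Delta_t+\|\zeta_t\|}\rho.
\end{equation}
All terms in \eqref{eq:e} are nonnegative. Since $L\ge\rho$, $m_0=0$ and
$\underline\alpha\|m_{t+1}\|\le\Delta_t$, it follows that
\begin{equation}\label{eq:dominate}
\Delta_t\le e_{t+1},\qquad \|\zeta_t\|\le\rho e_{t+1},\qquad
e_t\le\frac{e_{t+1}}{1-\delta},\qquad \|m_t\|\le\frac{e_t}{\underline\alpha}.
\end{equation}

\subsection{Auxiliary Lemmas}
The first two lemmas hold for every sequence of errors $\zeta_t$.

\begin{lemma}[Tracking]\label{lem:track}
For every $z$ on the segment $[z_t,z_{t+1}]$,
\begin{align}
\|\theta_{t+1}-\theta^*(z)\|&\le e_{t+1},\label{eq:track}\\
\|\nabla I_t(z)-d_t\|&\le K\Delta_t+L\|\theta_{t+1}-\theta^*(z)\|.
\label{eq:graderr}
\end{align}
\end{lemma}

\begin{proof}
Let $b=\sqrt\beta$ and $\theta_{-1}=\theta_0$. Eliminating the momentum from
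\eqref{eq:iteration} gives
\[
\theta_{t+1}=\theta_t+b^2(\theta_t-\theta_{t-1})
-(1-b)^2\eta_t(d_{\theta,t}+\zeta_{\theta,t}).
\]
In terms of the gradient step
$G_t=\theta_t-\eta_t(d_{\theta,t}+\zeta_{\theta,t})$, this reads
$\theta_{t+1}-2b\theta_t+b^2\theta_{t-1}=(1-b)^2G_t$. With
$u_t=(\theta_t-b\theta_{t-1})/(1-b)$, it splits into two averaging steps:
\begin{equation}\label{eq:average}
u_{t+1}=bu_t+(1-b)G_t,\qquad \theta_{t+1}=b\theta_t+(1-b)u_{t+1}.
\end{equation}

Suppose that $\theta_t$ and $u_t$ lie within $e_t$ of $\theta^*(z_t)$. This
holds for $t=0$ because $u_0=\theta_0$. By Lemma~\ref{lem:basic}(iii) and
$\eta_t\le1/\rho$, the point $G_t$ lies within
$(1-\eta_t\rho)e_t+\|\zeta_t\|/\rho$ of $\theta^*(z_t)$. By \eqref{eq:average},
both $\theta_{t+1}$ and $u_{t+1}$ are convex combinations of $\theta_t,u_t,G_t$
in which $G_t$ has weight at least $(1-b)^2$. Since
$(1-b)^2\eta_t\rho=(1-\beta)\alpha_{\theta,t}\rho\ge\delta$, both lie within
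$(1-\delta)e_t+\|\zeta_t\|/\rho$ of $\theta^*(z_t)$. By
Lemma~\ref{lem:basic}(i), both then lie within $e_{t+1}$ of $\theta^*(z)$. This
proves \eqref{eq:track}, and the choice $z=z_{t+1}$ continues the induction.

For \eqref{eq:graderr}, compare
$\nabla I_t(z)=\nabla\phi_t(z)-\nabla_zh(\theta^*(z);z)$ with
\eqref{eq:directions}. The point $z$ is within $\Delta_t$ of both $z_t$ and
$(x_{t+1},y_t)$. So the terms in $\phi_t$ differ by at most
$\sqrt2(L_F/c_0+L_g)\Delta_t$, and the terms in $h$ differ by at most
$L\Delta_t+L\|\theta_{t+1}-\theta^*(z)\|$.
\end{proof}

Define the kinetic energy and the potential by
\[
E_t=\frac{\beta}{2(1-\beta)}\sum_{j\in\{x,y\}}\alpha_{j,t}\|m_{j,t}\|^2,\qquad
V_t=I_t(z_t)+E_t+\frac{\rho(1-\delta)}2e_t^2.
\]
By \eqref{eq:dominate}, we have $0\le I_t(z_t)\le V_t\le I_t(z_t)+Ce_t^2$.

\begin{lemma}[Descent]\label{lem:descent}
Let $A=1/\overline\alpha-K$ and $\nu=(\rho\delta-L^2/A)/2$, both positive by
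\eqref{eq:steps}. Then
\[
V_{t+1}\le V_t-\nu e_{t+1}^2+\|\zeta_t\|^2/\nu.
\]
\end{lemma}

\begin{proof}
For vectors $u,u'$ and $\lambda\ge0$, the bound
$2\ip u{u'}\le\|u\|^2+\|u'\|^2$ gives
\[
\tfrac\lambda2\big(\|u'\|^2-\|u\|^2\big)
\le\ip{u'-\lambda u}{u'}-(1-\lambda)\|u'\|^2.
\]
Apply this to \eqref{eq:e} with $\lambda=1-\delta$, and multiply by $\rho$:
\[
\tfrac{\rho(1-\delta)}2\big(e_{t+1}^2-e_t^2\big)
\le(L\Delta_t+\|\zeta_t\|)e_{t+1}-\rho\delta e_{t+1}^2.
\]
Apply it also to $m_{j,t},m_{j,t+1}$ with $\lambda=\beta$, multiply by
$\alpha_{j,t}/(1-\beta)$, and add over $j\in\{x,y\}$. Since the step sizes are
constant when $\beta>0$,
\[
E_{t+1}-E_t\le-\ip{d_t}{z_{t+1}-z_t}+\|\zeta_t\|\Delta_t
-\Delta_t^2/\overline\alpha.
\]
Finally, $I_{t+1}\le I_t$, the mean value theorem and Lemma~\ref{lem:track} give
\[
I_{t+1}(z_{t+1})-I_t(z_t)\le\ip{d_t}{z_{t+1}-z_t}+(K\Delta_t+Le_{t+1})\Delta_t.
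\]
The sum of these three inequalities is
\[
V_{t+1}-V_t\le-\big(A\Delta_t^2-2L\Delta_te_{t+1}+\rho\delta e_{t+1}^2\big)
+\|\zeta_t\|(\Delta_t+e_{t+1}).
\]
Completing the square in $\Delta_t$ shows that the quadratic form is at least
$2\nu e_{t+1}^2$. The last term is at most
$2\|\zeta_t\|e_{t+1}\le\nu e_{t+1}^2+\|\zeta_t\|^2/\nu$.
\end{proof}

\begin{lemma}[Window Estimate]\label{lem:window}
Suppose that $\E\|\zeta_t\|^2\le C(1+t)^{-1-p}$ for $t<T$. If $p=0$, suppose
also that $\sum_{t<T}\E\|\zeta_t\|^2\le C$. If $p>0$, suppose also that
$\E\mathcal P_t(z_t)\le C$ for $t\le T$. Then
\begin{equation}\label{eq:window}
\max_{t\in\mathcal J}\E I_{t+1}(z_{t+1})\le CT^{-p},\qquad
\frac1{|\mathcal J|}\sum_{t\in\mathcal J}\E e_{t+1}^2\le CT^{-1-p}.
\end{equation}
\end{lemma}

\begin{proof}
Summing Lemma~\ref{lem:descent} gives, for $0\le k\le n\le T$,
\begin{equation}\label{eq:sum1}
V_n+\nu\sum_{t=k}^{n-1}e_{t+1}^2\le V_k+\frac1\nu\sum_{t=k}^{n-1}\|\zeta_t\|^2.
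\end{equation}
The case $k=0$ shows that
\begin{equation}\label{eq:sum0}
I_n(z_n)+\sum_{t\le n}e_t^2\le C\Big(1+\sum_{t<n}\|\zeta_t\|^2\Big).
\end{equation}
Therefore $\E I_n(z_n)\le C(1+n)^{-p}$ for all $n\le T$: this follows from
\eqref{eq:sum0} when $p=0$, and it is the hypothesis when $p>0$. The first bound
in \eqref{eq:window} follows.

Now take $n=T$ in \eqref{eq:sum1}, drop $V_T\ge0$, and sum over
$k=0,\dots,T-1$. Using $V_k\le I_k(z_k)+Ce_k^2$ and then \eqref{eq:sum0}, we get
\[
\sum_{t<T}(1+t)e_{t+1}^2
\le C\Big(1+\sum_{t<T}I_t(z_t)+\sum_{t<T}(1+t)\|\zeta_t\|^2\Big).
\]
The right side has expectation at most $C\sum_{t<T}(1+t)^{-p}\le CT^{1-p}$.
Since $1+t\ge T/2$ on $\mathcal J$ and $|\mathcal J|\ge T/3$, the second bound
follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
\begin{proof}
Here $\beta=0$ and $\zeta_t=0$, so \eqref{eq:window} holds without expectations.
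We claim that
\begin{equation}\label{eq:proxy}
\Psi_t\le Ce_{t+1}^2,\qquad \|\nabla I_t(z_{t+1})\|^2\le C\Psi_t.
\end{equation}
The first bound follows from \eqref{eq:dominate}, because $d_t=m_{t+1}$ and
$\|d_{\theta,t}\|\le L\|\theta_t-\theta^*(z_t)\|\le Le_t$. The second follows
from \eqref{eq:graderr}, because $\Delta_t\le\overline\alpha\|d_t\|$ and, by
Lemma~\ref{lem:basic} and strong convexity,
\[
\|\theta_{t+1}-\theta^*(z_{t+1})\|
\le\|\theta_t-\theta^*(z_t)\|+\frac{L\Delta_t}\rho
\le\frac{\|d_{\theta,t}\|+L\Delta_t}\rho.
\]
As $\Psi_R$ is at most the average of $\Psi_t$ over $\mathcal J$,
\eqref{eq:proxy} and \eqref{eq:window} give
$\|\nabla I_R(z_{R+1})\|^2\le CT^{-1-p}$. Also $I_{R+1}(z_{R+1})\le CT^{-p}$ by
\eqref{eq:window}. Both rates now follow from \eqref{eq:residual}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sto}}
\begin{proof}
Conditioning on the query point shows that each batch average has mean-square
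error at most $\sigma^2/B_t$. With hats denoting batch estimates, the error in
$\nabla F$ is
\[
\sum_iw_i\widehat\tau_i\big(\widehat\nabla f_i-\nabla f_i\big)
+\sum_iw_i(\widehat\tau_i-\tau_i)\nabla f_i.
\]
Here $0\le\widehat\tau_i\le1$ and $\nabla f_i$ is bounded. The softmax map is
$1$-Lipschitz, since its Jacobian $\operatorname{diag}(\tau)-\tau\tau^\top$ lies
between $0$ and the identity. Hence
$\|\widehat\tau-\tau\|\le\mu\sum_i|\widehat f_i-f_i|$. As $c_t\ge c_0$, it
follows that $\|\zeta_t\|$ is at most $C$ times the sum of the norms of a fixed
number of batch errors. Thus $\E\|\zeta_t\|^2\le C/B_t$, and
Lemma~\ref{lem:window} applies in both cases (a) and (b).

By \eqref{eq:iteration} and \eqref{eq:dominate},
$\|d_t\|\le\|m_{t+1}-\beta m_t\|/(1-\beta)+\|\zeta_t\|\le Ce_{t+1}$. So
Lemma~\ref{lem:track} gives $\|\nabla I_t(z_{t+1})\|\le Ce_{t+1}$. The weights
$c_t^{-2}$ vary by a factor of at most $4$ on $\mathcal J$, so
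$\Pr(R=t)\le4/|\mathcal J|$. Since $R$ is independent of the iterates,
\eqref{eq:window} gives
\[
\E I_{R+1}(z_{R+1})\le CT^{-p},\qquad
\E\|\nabla I_R(z_{R+1})\|^2\le CT^{-1-p}.
\]
Both rates follow from \eqref{eq:residual} and Jensen's inequality.
\end{proof}

\section{Step-Size Details}\label{app:steps}
This appendix only compares \eqref{eq:steps} with the constants of \citet{JH}.
In the present notation, these are
\begin{gather*}
L_{I_0}=\frac{L_F}{c_0}+L_g+L_g\sqrt{1+\frac{L^2}{\rho^2}}+\frac{1+L/\rho}\gamma,\\
C_2=\frac{L_{I_0}}2+\Big(1+\frac2\delta\Big)(L_g^2+\gamma^{-2})\frac{L^2}{\rho^2},
\qquad C_1=C_2+\frac{\delta L^2}{2\gamma^2\rho^2}.
\end{gather*}
Since $L_{I_0}\ge L_F/c_0+L_g+L$, we have $K\le\sqrt2\,L_{I_0}$.

\begin{proof}[Proof of Proposition~\ref{prop:steps}]
(i) Their theorem requires positive lower bounds on the step sizes, together
with
\[
\alpha_{\theta,t}<\frac{2\gamma}{\gamma(L_g-\rho_y)+2}=\frac2{L+\rho},\qquad
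\alpha_{x,t}\le\min\Big\{\frac1{4C_1},\delta\Big\},\qquad
\alpha_{y,t}\le\min\Big\{\frac1{4C_2},\frac\delta2\Big\}.
\]
So the first condition in \eqref{eq:steps} holds, and we may take
$1/\overline\alpha=\max\{4C_2,1/\delta\}$. Using $L_g^2+\gamma^{-2}\ge L^2/2$
and the AM--GM inequality,
\[
\frac1{\overline\alpha}\ge3C_2+\frac1{4\delta}
\ge\frac32L_{I_0}+\frac1\delta\Big(\frac{3L^4}{\rho^2}+\frac14\Big)
\ge\frac32L_{I_0}+\frac{\sqrt3\,L^2}{\rho\delta}>K+\frac{L^2}{\rho\delta}.
\]
(ii) We have $\eta_t<4a/(1-\beta)\le\rho/L^2\le2/(L+\rho)$. With
$\overline\alpha=\kappa_ya^2$ and $\delta=(1-\beta)\rho a$,
\[
\overline\alpha\Big(K+\frac{L^2}{\rho\delta}\Big)
=\kappa_ya^2K+\frac{\kappa_yaL^2}{(1-\beta)\rho^2}\le\frac12+\frac1{32}<1.
\qedhere
\]
\end{proof}

\begin{remark}[Comparison with $a_{\max}(\beta)$]\label{rem:amax}
\citet{JH} define $a_{\max}(\beta)$ through a constant $C_*\ge1$ that is chosen
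large enough to dominate the coefficients in their proof. Their rule
$a\le a_{\max}(\beta)$ implies
\[
a\le1,\qquad a\le\frac\rho{64C_*L^2},\qquad a^2\le\frac{\kappa_y}{8C_*}.
\]
Let $r=\beta/(1-\beta)$. Among the coefficients that $C_*$ dominates are
$4r^2L^2/\rho$, from Young's inequality in their inner recursion, and
$L_{I_0}\kappa_y^2/2$, from the smoothness remainder in their outer recursion.
The first gives $a^2\le a\le\rho^2/(16rL^2)^2$, and hence
\[
\frac a{1-\beta}=a+ra\le\frac\rho{64L^2}+\frac\rho{16L^2}\le\frac\rho{4L^2}.
\]
The second gives $\kappa_ya^2\le1/(4L_{I_0})\le1/(2K)$. Therefore
$a_{\max}(\beta)\le a_*(\beta)$.
\end{remark}

\end{document}
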